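# A Note on a Short Proof of the Space Lower Bound for Samplers

Claude

*Autonomous unpublished manuscript*

We give a short proof of the optimal space lower bound for samplers in turnstile streams. A sampler maintains a vector $x \in \mathbb{R}^n$, initially zero, under updates $x_i \leftarrow x_i + \Delta$. When queried on a nonzero $x$, it should return an index in the support of $x$. It has failure probability at most $\delta$ if, for every stream fixed in advance, it does so with probability at least $1-\delta$. When it fails it may answer arbitrarily. An $\ell_p$-sampler must also follow a prescribed distribution on the support, but we never use this.

The sampler reads its coins from a random string $X$, which is not charged to its space. It uses $\mathsf{s}$ bits if it has at most $2^{\mathsf{s}}$ memory states.

Jowhari, Sağlam and Tardos [JST11] gave an $\ell_0$-sampler with $O(\log^2 n\log\frac1\delta)$ bits for polynomially bounded entries, and an $\Omega(\log^2 n)$ lower bound. For $2^{-n^{0.01}}<\delta<(\log n)^{-2}$, Nelson, Pachocki and Wang [NPW17a, Theorem 1] proved

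$$\mathsf{s}=\Omega\left(\frac{\log^2 n\log\frac1\delta}{(\log\log n+\log\log\frac1\delta)^2}\right),$$

and began an argument to remove the denominator. It was removed in [NPW17b, KNP+17], where the bound was also extended to all $\delta$ bounded away from 1.

Throughout, we fix a constant $\delta_0<1$ and assume

$$0<\delta\le\delta_0. \tag{1}$$

Asymptotic statements are for large $n$, with constants depending only on $\delta_0$. Section 1 proves $\mathsf{s}=\Omega(\log^2 n\log\frac1\delta)$ for $\delta\ge 2^{-n^{0.99}}$. This contains both Theorem 1 of [NPW17a] and the stronger bound proposed there. Section 2 deduces the bound of [KNP+17] for the whole range (1). The bounds are known, and our contribution is the proof. We do not treat the variant in [KNP+17] that asks for several samples at once.

The difficulty in earlier proofs is that later queries depend on earlier answers, so the failure guarantee does not apply to them. The first proof in [KNP+17], taken from [NPW17b], masks each answer by deleting random items on a geometric schedule. It then bounds the mutual information between each query and $X$, and uses an adaptivity lemma to turn this into a failure probability. Staged encodings of this kind are also used in [NY19, CCMW26, CHH+26]. The second proof in [KNP+17] reduces from augmented indexing. It uses set families with small intersections, a gradually revealed permutation, and a union bound over likely query sequences.

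We never bound the failure probability of an adaptive query. Our encoder takes a sample whenever the sampler is right, and removes one random item whenever it is wrong. A potential function drops by at most 3 in the first case and, on average, does not drop in the second. The failure guarantee is used once, on non-adaptive queries, to show that the potential starts high. No schedule, mutual information or union bound is needed.

Compressing a set by peeling off samples, with random deletions in between, is the idea of [NPW17a]. Following the error rate of random later queries while items are being fixed is in the spirit of Yu's lower bound for a decision version of the problem [Yu21]. What we add is the rule of deleting at random only on failure, and the potential that analyzes it.

Alice holds a uniformly random word $a\in[q]^m$, independent of the randomness she shares with Bob. She sends him the memory $\mathsf{SAMP}$ of a sampler and a word $z\in([q]\cup\{\star\})^m$. A star stands for a letter that Bob can get from the sampler. Let $F$ be the number of stars in $z$. A standard counting argument shows that many stars require a large memory.

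**Lemma 1.** *Suppose that for every value of the shared randomness, $(\mathsf{SAMP},z)$ determines $a$. Then for every $w\ge1$,*

$$\mathsf{s}\ln 2\ \ge\ \mathbb{E}(F)\ln w-\frac{mw}{q}.$$

*Proof.* Fix the shared randomness. Distinct words $a$ give distinct messages, so

$$\sum_{a} w^{F}\le 2^{\mathsf{s}}\sum_{z}w^{\#\{j\,:\,z_j=\star\}}=2^{\mathsf{s}}(q+w)^m .$$

Divide by $q^m$ and average over the shared randomness. By convexity, $w^{\mathbb{E}(F)}\le\mathbb{E}(w^F)\le 2^{\mathsf{s}}e^{mw/q}$. Now take logarithms. $\square$

**Remark 1.** *All streams below keep $x\in\{0,1\}^n$ at all times. The bounds therefore hold for strict turnstile streams and for $\ell_p$-samplers with any $p\ge0$.*

**Remark 2.** *The proof only uses that an answer is a function of $X$, the memory after the insertions, and the deleted set. It thus also applies to non-uniform algorithms. It applies as well to the one-way public coin problem in which Alice has $S\subseteq[n]$, Bob has $T\subsetneq S$, and Bob must name an element of $S\setminus T$.*

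## 1 $\Omega(\log^2 n\log\frac1\delta)$ Bits Lower Bound

### 1.1 Protocol

Set

$$t=\lceil\ln(1+1/\delta)\rceil,\qquad w=\lfloor (n/t)^{1/3}\rfloor,\qquad m=tw,\qquad q=w^2,$$

and assume in this section that $n\ge 8t$. Since $mq\le n$, we may regard $[m]\times[q]$ as a subset of $[n]$. Alice obtains $\mathsf{SAMP}$ by inserting $(1,a_1),\dots,(m,a_m)$ in this order.

For nonempty $U\subseteq[m]$, define $\mathrm{QUERY}(U)$ as follows. Take a fresh copy of $\mathsf{SAMP}$, delete the items $(i,a_i)$ with $i\notin U$ in increasing order of $i$, and ask for a sample. Call $U$ *good* if the answer is $(i,a_i)$ for some $i\in U$, and *bad* otherwise.

Whether $U$ is bad depends only on $U$, $a$ and $X$. For fixed $a$ and $U$ the stream is fixed, so

$$\mathbb{P}_X(U\text{ is bad})\le\delta. \tag{2}$$

Besides $X$, Alice and Bob share independent uniform numbers $k_j\in[j]$, for $j=1,\dots,m$. In both algorithms, $U$ is the set of positions that Bob has not yet learned, and $|U|=j$ at the start of round $j$.

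**Algorithm 1** Alice's Encoder.

```
procedure ENC(a)
    insert (1,a_1), ..., (m,a_m) into an empty sampler SAMP
    U ← [m]
    for j = m, ..., 1 do
        if U is good then
            (i, a_i) ← QUERY(U);  z_j ← ⋆
        else
            i ← the k_j-th smallest element of U;  z_j ← a_i
        U ← U \ {i}
    return (SAMP, z)
```

**Algorithm 2** Bob's Decoder.

```
procedure DEC(SAMP, z)
    U ← [m]
    for j = m, ..., 1 do
        if z_j = ⋆ then
            (i, a_i) ← QUERY(U)
        else
            i ← the k_j-th smallest element of U;  a_i ← z_j
        U ← U \ {i}
    return a
```

By induction, at the start of each round Bob has the same $U$ as Alice and knows $a_i$ for all $i\notin U$. This is all he needs to run $\mathrm{QUERY}(U)$, and he runs it only when $U$ is good. So decoding is always correct, and Lemma 1 applies. Here $F$ is the number of rounds in which $U$ is good.

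### 1.2 Analysis

Fix $a$ and $X$. For $1\le r\le|U|$, let $\beta_r(U)$ be the fraction of the $r$-element subsets of $U$ that are bad. Define

$$\Phi(U)=\sum_{r=t}^{|U|}\frac{g(\beta_r(U))}{r},\qquad\text{where}\quad g(y)=\ln\frac{1+\delta}{y+\delta}.$$

On $[0,1]$ the function $g$ is convex and decreasing, with $g(0)\le t$ and $g(1)=0$. Thus $\Phi(U)$ is large when bad subsets of $U$ are rare at many scales. We write $U-i$ for $U\setminus\{i\}$.

**Lemma 2.** *Let $U\subseteq[m]$ be nonempty.*

1. *For every $i\in U$, we have $\Phi(U)-\Phi(U-i)\le3$.*
2. *If $U$ is bad and $i$ is uniform in $U$, then $\mathbb{E}_i\big(\Phi(U)-\Phi(U-i)\big)\le0$.*

*Proof.* Let $j=|U|$. If $j<t$, both potentials are zero. Otherwise

$$\Phi(U)-\Phi(U-i)=\frac{g(\beta_j(U))}{j}+\sum_{r=t}^{j-1}\frac{g(\beta_r(U))-g(\beta_r(U-i))}{r}. \tag{3}$$

For part 1, the first term is at most $t/j\le1$. A fraction $1-r/j$ of the $r$-subsets of $U$ avoid $i$, so

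$$\beta_r(U)+\delta\ \ge\ (1-r/j)\,\big(\beta_r(U-i)+\delta\big).$$

Hence the $r$-th numerator in the sum is at most $-\ln(1-r/j)$. Expanding the logarithm and using $\sum_{r=1}^{j-1}r^{\ell-1}\le j^\ell/\ell$, we bound the sum by

$$\sum_{r=1}^{j-1}\frac{-\ln(1-r/j)}{r}=\sum_{\ell\ge1}\frac{1}{\ell\, j^{\ell}}\sum_{r=1}^{j-1}r^{\ell-1}\le\sum_{\ell\ge1}\frac1{\ell^2}<2 .$$

For part 2, $U$ is bad, so $\beta_j(U)=1$ and the first term of (3) vanishes. For $r<j$, a uniform $r$-subset of $U-i$, with $i$ uniform, is a uniform $r$-subset of $U$. Thus $\beta_r(U)=\mathbb{E}_i\,\beta_r(U-i)$. By convexity of $g$, every term of the sum has expectation at most zero. $\square$

**Lemma 3.** $\mathbb{E}(F)\ge\frac13\,g(\delta)\ln w$.

*Proof.* Keep $a$ and $X$ fixed. During the encoding, the potential goes from $\Phi([m])$ to $\Phi(\emptyset)=0$. By Lemma 2, a round with $U$ good lowers it by at most 3. In a round with $U$ bad, $k_j$ is independent of the earlier rounds, so the removed position is uniform in $U$ and the expected decrease is at most zero. Summing over the rounds gives

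$$\Phi([m])\le3\,\mathbb{E}(F\mid a,X).$$

Now average over $a$ and $X$. By (2), $\mathbb{E}\,\beta_r([m])\le\delta$ for every $r$. Since $g$ is convex and decreasing,

$$3\,\mathbb{E}(F)\ \ge\ \mathbb{E}\,\Phi([m])\ \ge\ g(\delta)\sum_{r=t}^{m}\frac1r\ \ge\ g(\delta)\ln\frac mt=g(\delta)\ln w. \qquad\square$$

**Theorem 1.** *Let $0<\delta\le\delta_0<1$ and $t=\lceil\ln(1+1/\delta)\rceil$. If $n\ge8t$, every sampler with failure probability at most $\delta$ satisfies*

$$\mathsf{s}\ln2\ \ge\ \frac13\,\ln\frac{1+\delta}{2\delta}\cdot\ln^2\big\lfloor(n/t)^{1/3}\big\rfloor-t. \tag{4}$$

*In particular, $\mathsf{s}=\Omega(\log^2n\log\frac1\delta)$ for $2^{-n^{0.99}}\le\delta\le\delta_0$.*

*Proof.* Since $mw/q=t$, Lemmas 1 and 3 give (4).

By (1), $g(\delta)=\ln\frac{1+\delta}{2\delta}$ is bounded below by a positive constant. It differs from each of $t$ and $\ln\frac1\delta$ by at most 2, and these are also bounded below by positive constants. Therefore

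$$g(\delta)=\Theta(t)=\Theta(\log\tfrac1\delta). \tag{5}$$

If $\delta\ge2^{-n^{0.99}}$, then $t=O(n^{0.99})$. For large $n$ we then have $n\ge8t$ and $\ln w=\Omega(\log n)$, and the second claim follows from (4). $\square$

## 2 Lower Bound for the Whole Range of $\delta$

Smaller failure probabilities need no further construction.

**Theorem 2.** *Let $0<\delta\le\delta_0<1$ and $L=\min\{n,\log\frac1\delta\}$. Every sampler with failure probability at most $\delta$ uses $\mathsf{s}=\Omega\big(L\log^2\frac{2n}{L}\big)$ bits.*

*Proof.* By (4) and (5), there is a constant $C\ge8$, depending only on $\delta_0$, such that $\mathsf{s}=\Omega(t\log^2\frac{2n}{t})$ whenever $n\ge Ct$. In this case $t=\Theta(L)$, and we are done.

Suppose $n<Ct$. Put $t'=\lfloor n/C\rfloor$ and $\delta'=1/(e^{t'}-1)$. Then $t'\le t-1<\ln(1+1/\delta)$, so $\delta<\delta'$. Also $\delta'\le\delta_0$ for large $n$. The sampler has failure probability at most $\delta'$, and the parameter belonging to $\delta'$ is $t'\le n/C$. The first case gives $\mathsf{s}=\Omega(t')=\Omega(n)$. This suffices, because $L\log^2\frac{2n}{L}=O(n)$. $\square$
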